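# The Limit Distribution of the Parameter Accuracy Required by a Discrete-Time Cellular Neural Network with Binary Inputs

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider a cell of the Discrete-Time Cellular Neural Network (DTCNN) with $N$ binary inputs, at which all $2^N$ input patterns may occur. About $\frac12N\log_2N$ bits of relative accuracy are known to be needed in the worst case. We determine the whole distribution of the required accuracy as $N\to\infty$, counting each linearly separable mapping once. The fraction of the mappings that can be realized under relative parameter errors up to $\alpha$ is $\exp(-\frac2\pi\sqrt N\,2^N\alpha)+o(1)$. For fixed $0<\varepsilon<1$, covering a fraction $1-\varepsilon$ of them therefore takes $N+\frac12\log_2N-\log_2(\frac\pi2\ln\frac1{1-\varepsilon})+o(1)$ bits. An exponential limit law is also proved for the Euclidean robustness.

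## I. INTRODUCTION

A DTCNN cell compares a weighted sum of its inputs with a threshold. In hardware the weights deviate from their nominal values, and one has to know how large the deviations may become before the mapping changes.

Magnussen and Nossek [1] gave an accuracy that suffices for all linearly separable mappings of $N$ binary inputs. Such a bound is governed by the most sensitive mapping. This paper determines asymptotically, for every accuracy, the fraction of the mappings for which it suffices.

Section II relates this question to intersections of slabs in the parameter space. The limit law is derived in Section III, and Section IV concludes. The estimates on random matrices are proved in three appendices.

### Cell Equation and Robustness

Let $n=N+1$, $H=2^N$ and $\mathcal E=\{e\in\{-1,1\}^n:e_0=1\}$. A cell with parameter vector $p\in\mathbb R^n$ maps $e$ to $\operatorname{SGN}(e^Tp)$. We assume that every $e\in\mathcal E$ may occur (binary Mode I in [1]).

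The hyperplanes $e^Tp=0$ cut $\mathbb R^n$ into open convex cones, one for each linearly separable mapping. Put $x_{\min}(p)=\min_{e\in\mathcal E}|e^Tp|$.

*Definition 1:* [Optimal robustness] For a cone $\mathcal C$ and $q=1,2$, let
$$\rho_q(\mathcal C)=\max_{p\in\mathcal C}\frac{x_{\min}(p)}{\|p\|_q}.\tag{1}$$

All errors with $|\Delta p_\nu|\le\alpha|p_\nu|$ keep $p$ in its cone if and only if $\alpha<x_{\min}(p)/\|p\|_1$. We therefore call a mapping *realizable with accuracy $\alpha$*, or with $\log_2(1/\alpha)$ bits, if $\alpha<\rho_1$. The quantity $\rho_2$ enters the average-case condition of [1].

The worst-case bound of [1], which rests on [2], states that every cone satisfies
$$\rho_1\ge\frac1{2n}\Big(\frac n4\Big)^{-n/2}.\tag{2}$$
We prove that, for a uniformly chosen cone and $N\to\infty$,
$$P\Big(\tfrac2\pi\sqrt N\,2^N\rho_1>t\Big)\to e^{-t}\qquad(t\ge0).\tag{3}$$

### Earlier Work

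Håstad [3], for powers of two, and Alon and Vu [4], for all $N$, showed that the leading term in the exponent of (2) cannot be improved if all cones are to be covered.

The number of cones was determined within a factor $2^{O(N)}$ in [5], [6], and asymptotically by Xie [7]. These counts imply that most mappings need at least $N-O(\log N)$ bits. They do not show that any accuracy is sufficient.

An exponential law is classical for the inradius of the typical cell of a Poisson arrangement [8]. We know of no earlier limit law for the deterministic arrangement $\mathcal E$.

The closest technical work is that of Hu, Song and Wu [10]. They combine Tikhomirov's inversion of randomness [9] with Fourier moments of high order, and bound the lower tail of the least singular value of a square sign matrix up to an additive error $O(n^{1+\varepsilon}2^{-n})$. Appendix II uses the same combination of ideas. We need, however, exact asymptotics of probabilities of order $(n2^{-n})^k$ for every $k\ge1$, and these lie below that error.

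To reach them we weight the choice of the rows exposed last. A different weighting, based on the same symmetry, is used in [7]. Further sources are named where they are used.

### Notation

Limits refer to $N\to\infty$ with all other parameters fixed. The norm $\|\cdot\|$ is Euclidean, $s_{\min}$ denotes a least singular value, and $g$ is a standard normal variable. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. A quantity is *tiny* if it is at most $n^{O(1)}/H$.

Random sign vectors and matrices have independent uniform entries $\pm1$. For a matrix $U$ with $n$ columns, $\sigma_0(U)\le\dots\le\sigma_N(U)$ are the square roots of the eigenvalues of $U^TU$, and $v_U$ is a unit eigenvector belonging to $\sigma_0$.

For $a\in\mathbb R^m$, let $D(a)$ be the quadratic Wasserstein distance between the empirical distribution of the numbers $\sqrt m\,a_i$ and the standard normal law. The function $D$ is 1-Lipschitz. If $D(a)\to0$, then $\|a\|_\infty\to0$ and $\|a\|_1\sim\sqrt{2m/\pi}$.

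## II. GEOMETRIC INTERPRETATION

### Cones and Slabs

Let $T$ be the number of cones, and let $T_0=\binom HN$. The Function-Counting Theorem [5], applied in dimensions $n$ and $N$, gives
$$T\le(2+o(1))T_0,\qquad\#\{\text{cones meeting a given hyperplane through }0\}=O(nT_0/H).\tag{4}$$
Call a cone *narrow* if any two unit vectors in it have distance at most $n^{-2}$.

*Lemma 1:* [Narrow cones] All but $o(T_0)$ cones are narrow.

*Proof:* Consider the $O(n^5)$ hyperplanes $p_i=ap_j$ with $i\ne j$ and $a\in n^{-3}\mathbb Z\cap[-1,1]$. By (4), they meet $o(T_0)$ cones. On any other cone, each coordinate of $p/\|p\|_\infty$ varies by at most $n^{-3}$. ∎

Fix $t>0$ and put $r=t\sqrt{\pi/2}/H$. Let $\ell$ be a standard Gaussian vector, and let $\Lambda=\{p:\ell^Tp=1\}$. Almost surely, $\ell^\perp$ contains no line that is an intersection of hyperplanes $e^\perp$. We assume this.

The *slab* of $e$ is $\{p\in\Lambda:|e^Tp|\le r\}$. A point of $\Lambda$ is *free* if it lies in no slab. Slabs *meet* if they have a common point.

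To define vertices, enlarge the half-widths by small generic amounts. This changes neither which cones contain free points nor which families of slabs meet. Afterwards, the slab boundaries through any point have linearly independent normals in $\Lambda$.

Fix a generic linear height function on $\Lambda$. If $S\subset\mathcal E$ has size and rank $N$, its slabs intersect in a parallelepiped. Let $p_S$ be its highest vertex, and let $Y_S$ be the number of other slabs containing $p_S$. For smaller rank put $Y_S=\infty$. The following way of counting is familiar from the theory of arrangements (cf. [20]).

*Lemma 2:* [Highest and lowest vertices]

(a) Suppose that $U\subset\mathcal E$ has rank at least $N$ and that its slabs meet. Then exactly one $S\subset U$ has $p_S$ in all slabs of $U$. We call it the *top* of $U$. Each $S$ of size and rank $N$ is the top of exactly $\binom{Y_S}k$ sets of size $N+k$.

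(b) The points $p_S$ with $Y_S=0$ lie in distinct cones, each of which contains free points. Only $o(T_0)$ other cones contain free points.

*Proof:* The slabs of $U$ intersect in a simple polytope. A point $p_S$ with $S\subset U$ belongs to this polytope exactly if it is its highest vertex. This proves (a).

The free points of a cone form an open convex polyhedron. If $Y_S=0$, then the free points near $p_S$ fill the orthant opposite to the parallelepiped. Thus $p_S$ is the lowest vertex of the closure of one such polyhedron. Conversely, every lowest vertex arises in this way.

Every bounded polyhedron has a lowest vertex. By the assumption on $\ell$, an unbounded one lies in a cone meeting $\ell^\perp$, and (4) applies. ∎

### Nearly Dependent Cell Input Vectors

We write sets of input vectors as the rows of a matrix. Fix an integer $k_*\ge1$.

*Definition 2:* [Regular matrix] Let $0\le k\le k_*$ and $K\ge1$. An $(N+k)\times n$ sign matrix $U$ is *$K$-regular* if

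- (R1) no two rows agree up to sign;
- (R2) $\sigma_j(U)\ge j/(K\sqrt n)$ for all $j\ge1$, and $\sigma_{2k_*-k}(U)\le K/\sqrt n$;
- (R3) at most $n^6$ sign vectors $x$ satisfy $|v_U^Tx|\le n^5/(KH)$.

If $U$ contains the rows of $U_1$, then $\|U_1v_U\|\le\sigma_0(U)$. Hence
$$\min_\pm\|v_U\pm v_{U_1}\|\le2\sigma_0(U)/\sigma_1(U_1).\tag{5}$$

*Lemma 3:* [Regularity]

(a) A random $N\times n$ sign matrix $S$ satisfies $\lim_{K\to\infty}\liminf_NP(S\text{ is }K\text{-regular})=1$. Moreover, $D(v_S)\to0$ in probability.

(b) Let a sign matrix $U$ with at most $N+k_*$ rows satisfy (R1) and contain the rows of a $K$-regular matrix. If $\sigma_0(U)=O(\sqrt n/H)$, then $U$ is $2K$-regular for large $N$.

*Proof:* We use Appendices I and II, which do not depend on this section.

In (a), condition (R1) fails with probability $O(n^2/H)$. Deleting $j-1$ rows and applying (K3) gives
$$P\big(\sigma_j(S)<j/(K\sqrt n)\big)\le(C/K)^{j+1}+e^{-cn},$$
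which we sum over $j$. The upper bound in (R2) follows from (K5) after adding a row. Lemma 9 with $\eta=n^5/H$ and $(s,w)=0$ gives (R3), and Lemma 5 gives the last claim.

In (b), interlacing gives (R2), and (5) gives (R3). ∎

Let $\mathcal N_k(K,t)$ be the set of $K$-regular $(N+k)\times n$ matrices with $\sigma_0\le t\sqrt n/H$. Let $\mu_k$ be $(H/n)^k$ times the uniform probability measure on sign matrices of this size.

For $U\in\mathcal N_k(K,t)$, let $\mathcal L_U$ be the orthogonal complement of $\{Uh:h\perp v_U\}$. It has dimension $k$ and contains $Uv_U$.

*Theorem 1:* [Number of nearly singular matrices] Let $1\le k\le k_*$ and $t>0$.

(a) For every $K$ we have $\limsup_N\mu_k(\mathcal N_k(K,t))\le t^k/k!$. Furthermore,
$$\lim_{K\to\infty}\liminf_N\mu_k(\mathcal N_k(K,t))=t^k/k!.$$

(b) Outside a subset of $\mathcal N_k(K,t)$ of $\mu_k$-measure $o(1)$, we have $D(a)=o(1)$ uniformly for all unit vectors $a\in\mathcal L_U$.

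*Proof:* See Appendix III. ∎

## III. ACCURACY REQUIREMENTS

### Number of Uncovered Vertices

*Lemma 4:* [Uncovered vertices] Let $S$ be a uniform $N$-subset of $\mathcal E$, independent of $\ell$. Then $P(Y_S=0)\to Ee^{-t|g|}$.

*Proof:* Call $U$ *$K$-good* if it is $K$-regular, $\|\ell\|\le n$, and $1/K\le|\ell^Tv_U|\le K$.

Suppose that $U$ is $K$-good and that $p=\lambda v_U+h$, with $h\perp v_U$, lies in all its slabs. Then $h$ is tiny by (R2), so $\lambda\,\ell^Tv_U=1+o(1)$. Now let $U'\supseteq U$ have size at most $N+k_*$, and let its slabs meet. A common point shows that $\sigma_0(U')\le3Kt\sqrt n/H$. By Lemma 3(b) and (5), $U'$ is $2K$-good.

Outside the exceptional set of Theorem 1(b), duality gives
$$\min_{h\perp v_U}\|U(v_U+h)\|_\infty=\max_{0\ne a\in\mathcal L_U}\frac{a^TUv_U}{\|a\|_1}=(1+o(1))\,\sigma_0(U)\sqrt{\frac\pi{2n}},$$
and a minimizing $h$ is tiny. Hence the slabs of such a $K$-good set meet if and only if
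$$\sigma_0(U)\le(1+o(1))\,t\,|\ell^Tv_U|\sqrt n/H.\tag{6}$$

Let $T_0M_k(K)$ be the expected number of $K$-good $(N+k)$-sets whose slabs meet. Each set corresponds to $2^{N+k}(N+k)!$ sign matrices, whose total $\mu_k$-measure is $(1+o(1))/T_0$. For fixed $U$, the variable $\ell^Tv_U$ is standard normal. Therefore (6) yields
$$M_k(K)=E\big[\mu_k\big(\mathcal N_k(K,(1+o(1))t|g|)\big);\ 1/K\le|g|\le K\big]+o(1).$$
The integrand is bounded for fixed $K$. Put $m_k=E(t|g|)^k/k!$. Theorem 1(a), Fatou's lemma and monotone convergence give
$$\limsup_NM_k(K)\le m_k,\qquad\lim_{K\to\infty}\liminf_NM_k(K)=m_k.\tag{7}$$

Let $2k\le k_*$, and let $\mathcal G$ be the event that $S$ is $K$-good. By Lemma 2(a),
$$E\Big[\tbinom{Y_S}k;\mathcal G\Big]\le M_k(2K).$$
For a lower bound, let $Y'$ count the $K$-good $(N+k)$-sets with top $S$, so that $EY'=M_k(K)$. The union of two such sets is $2K$-good and also has top $S$. Thus
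$$EY'^2\le16^k\sum_{j=k}^{2k}M_j(2K)\le C_{k,t}$$
for large $N$. The Cauchy–Schwarz inequality gives
$$E\Big[\tbinom{Y_S}k;\mathcal G\Big]\ge M_k(K)-\sqrt{C_{k,t}P(\mathcal G^c)}.$$

By (7) and Lemma 3(a), these truncated moments tend to $m_k$ when first $N$ and then $K$ tend to infinity. Since $k_*$ is arbitrary, the Bonferroni inequalities on $\mathcal G$ give
$$P(Y_S=0)\to\sum_{k\ge0}(-1)^km_k=Ee^{-t|g|}.\qquad∎$$

### Limit Distribution of the Robustness

*Theorem 2:* [Exponential law] Choose a linearly separable mapping of $N$ binary inputs uniformly at random. For every $t\ge0$, as $N\to\infty$,
$$P\Big(\sqrt{\tfrac2\pi}\,2^N\rho_2>t\Big)\to e^{-t},\qquad P\Big(\tfrac2\pi\sqrt N\,2^N\rho_1>t\Big)\to e^{-t}.$$
The ratio of the two normalized variables tends to 1 in probability.

*Proof:* Put $\xi(\mathcal C)=\sqrt{2/\pi}\,H\rho_2(\mathcal C)$, and let $t>0$. A cone contains a free point exactly if it contains a unit vector $p$ with $0<\ell^Tp<x_{\min}(p)/r$.

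If the cone is narrow and $\|\ell\|\le n$, then $\ell^Tp$ varies by at most $1/n$ over its unit vectors. Hence, uniformly over narrow cones,
$$P_\ell(\mathcal C\text{ contains a free point})=\tfrac12P_g\big(\xi(\mathcal C)>t|g|\big)+o(1).\tag{8}$$
Summing over the cones and using Lemmas 1, 2(b) and 4, we obtain
$$\frac T{2T_0}P(\xi>t|g|)\to Ee^{-t|g|},$$
where $g$ is independent of the random cone. Since $t$ can be arbitrarily small, (4) gives $T\sim2T_0$, in agreement with [7].

It follows that $\ln\xi-\ln|g|$ converges in law to $\ln\xi_\infty-\ln|g|$, where $\xi_\infty$ is standard exponential and independent of $g$. The characteristic function of $\ln|g|$ is $2^{is/2}\Gamma(\frac{1+is}2)/\sqrt\pi$, which has no zeros. We can therefore cancel this factor and conclude that $\xi\to\xi_\infty$ in law.

It remains to compare the norms. Fix $\varepsilon>0$, and let $\mathcal B$ be the family of narrow cones containing a unit vector with $D>\varepsilon$. If $S$ is $K$-good, then $p_S/\|p_S\|$ has tiny distance from $\pm v_S$. If $p_S$ also lies in a cone of $\mathcal B$, then $D(v_S)>\varepsilon/2$.

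By Lemmas 2(b) and 3(a), the expected number of cones in $\mathcal B$ with a free point is therefore $o(T_0)$. By (8), for each $b>0$ only $o(T_0)$ cones in $\mathcal B$ have $\xi>b$. The limit law of $\xi$ now gives $|\mathcal B|=o(T_0)$.

Thus, on all but $o(T_0)$ cones, $\|p\|_1/\|p\|_2\sim\sqrt{2N/\pi}$ uniformly in $p$. This proves the remaining claims. ∎

*Corollary 1:* [Number of bits] Uniformly in $\alpha\ge0$, the fraction of the linearly separable mappings of $N$ binary inputs that are realizable with accuracy $\alpha$ is
$$\exp\big(-\tfrac2\pi\sqrt N\,2^N\alpha\big)+o(1).$$
For fixed $0<\varepsilon<1$, the number of bits necessary and sufficient for a fraction $1-\varepsilon$ is
$$N+\tfrac12\log_2N-\log_2\Big(\frac\pi2\ln\frac1{1-\varepsilon}\Big)+o(1).$$

*Proof:* The limit in (3) is continuous and strictly decreasing. Hence the convergence is uniform, and the quantiles converge. ∎

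*Remark:* The proof gives no rate of convergence, so it does not certify a word length for a fixed neighborhood such as $N=18$. Mappings chosen for an application may also be far more robust than a uniformly chosen one.

## IV. CONCLUSIONS

For a uniformly chosen linearly separable mapping of $N$ binary inputs, the optimal robustness is asymptotically exponential in both norms considered in [1]. Giving up any fixed positive fraction of the mappings lowers the accuracy requirement from about $\frac12N\log_2N$ bits to $N+\frac12\log_2N$ bits plus an explicit constant, up to $o(1)$. Within this transition, one additional bit asymptotically replaces the realizable fraction by its square root.

## APPENDIX I. ALMOST NULL VECTORS

We use the following known results. Here $x$ is a random sign vector, and $S$ is a random $N\times n$ sign matrix.

- **(K1)** A subspace $V$ of dimension $d$ contains at most $2^d$ sign vectors [14]. Its orthogonal projection satisfies $P(\|P_Vx\|\le\sqrt d/2)\le2e^{-cd}$ [15].
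- **(K2)** If $|a_i|>b\ge0$ for $s$ indices, then $a^Tx$ lies in a given closed interval of length $2b$ with probability at most $s^{-1/2}$ [16].
- **(K3)** A random $n\times d$ sign matrix with $d\le n$ has $s_{\min}\le\varepsilon(\sqrt n-\sqrt{d-1})$ with probability at most $(C\varepsilon)^{n-d+1}+e^{-cn}$ [17, Thm. 1.1].
- **(K4)** With probability at least $1-e^{-cn}$, we have $\operatorname{dist}(\tau v_S,\mathbb Z^n)\ge c\min(|\tau|,\sqrt n)$ for all $|\tau|\le e^{cn}$ [17, Thm. 4.3].
- **(K5)** For a random $n\times n$ sign matrix and fixed $j$, $\sqrt n\,\sigma_j$ is bounded in probability [13], [18].
- **(K6)** Fix $0<\gamma\le1/4$. With probability $1-e^{-\Omega(m)}$, a random sign matrix with $m+O(1)$ rows and columns has at least $\gamma m$ singular values below $2\gamma\sqrt m$.

Fact (K6) follows from the quarter-circle law [19] and the bounded differences inequality, since changing one column changes the count by at most 2.

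Gaussian coordinates are known for exact normal vectors [11] and for almost eigenvectors of random regular graphs [12]. We need the following uniform version.

*Lemma 5:* [Gaussian profile] For each $\varepsilon>0$ there is $\gamma>0$ with the following property. For fixed $h\ge0$, with probability $1-e^{-\Omega(m)}$, a random $(m-h)\times m$ sign matrix $A$ satisfies $D(a)\le\varepsilon$ for all unit vectors $a$ with $\|Aa\|\le\gamma\sqrt m$.

*Proof:* Let $\beta$ be small in terms of $\varepsilon$, and put $\gamma=\beta^5$.

Let $A'$ be $A$ without column $i$. By (K6), $A'$ determines a subspace $V$ with $\dim V\ge\gamma m$ and $\|P_VA'\|\le2\gamma\sqrt m$. Applying (K1) to column $i$ gives $|a_i|\sqrt{\gamma m}/2\le3\gamma\sqrt m$. Thus, up to exponentially small probability, all vectors in question satisfy $\|a\|_\infty\le\beta^2$.

Put $M=\beta^{-2}(A^TA+\beta m\,\mathrm{Id})$. Expansion in principal minors and the Cauchy–Binet formula give
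$$E\det(\beta^2M)\le\sum_j(\beta m)^j\binom mj\frac{m!}{j!}\le m!\,e^{2\sqrt\beta m}.$$
We may therefore also assume that $\det(\beta^2M)\le m!\,e^{3\sqrt\beta m}$.

Let $\mathcal W$ be the set of $w$ with $|\|w\|-1|\le2\sqrt\beta$, $\|w\|_\infty\le2\beta^2$ and $D(w)>\varepsilon/2$. Put
$$J=\int_{\mathcal W}e^{-\|Aw\|^2/2\beta^2}dw.$$

Suppose that a violating vector $a$ exists, and let $y$ be centered Gaussian with covariance $M^{-1}$. Then $M^{-1}\preceq(\beta/m)\mathrm{Id}$ and $E\|Ay\|^2\le\beta^2m$. With probability at least $1/3$, we thus have $a+y\in\mathcal W$ and $\|Ay\|\le2\beta\sqrt m$. For these $y$,
$$\|A(a+y)\|^2/2\beta^2\le y^TMy/2+3\beta m.$$
Consequently
$$J\ge\tfrac13(2\pi)^{m/2}(\det M)^{-1/2}e^{-3\beta m}\ge\beta^m(2\pi e/m)^{m/2}e^{-C\sqrt\beta m}.$$

On the other hand, the Berry–Esseen theorem gives, for $w\in\mathcal W$,
$$Ee^{-(w^Tx)^2/2\beta^2}\le\beta/\|w\|+C\beta^2.$$
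Under the Gaussian law with covariance $\mathrm{Id}/m$, the mean of $D$ tends to zero. By Gaussian concentration, $\mathcal W$ has probability at most $e^{-\varepsilon^2m/32}$. Bounding the Gaussian density on $\mathcal W$ from below, we obtain
$$EJ\le\beta^{m-h}(2\pi e/m)^{m/2}e^{C\sqrt\beta m-\varepsilon^2m/32}.$$
Markov's inequality completes the proof. ∎

The next proof uses the sampling and projection idea of [13].

*Lemma 6:* [Wishart limit] Fix $k$. Let $X$ be a random $k\times n$ sign matrix independent of $S$, and let $\Sigma=(S^TS)^+/n$. Then $X\Sigma X^T$ converges in law to $W^{-1}$, where $W$ is a $k\times k$ Wishart matrix with $k+1$ degrees of freedom.

*Proof:* Let $b_1,\dots,b_N$ be the columns of $XS^+$, so that $X\Sigma X^T=\frac1n\sum b_ib_i^T$.

Fix $m$, and let $V$ be the kernel of the last $N-m$ rows of $S$. With probability $1-o(1)$, $S$ has rank $N$ and $\dim V=m+1$. By Lemma 5, the unit vectors of $V$ have coordinates $o(1)$.

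By the central limit theorem, the restrictions to $V$ of $X$ and of the first $m$ rows of $S$ converge to independent standard Gaussian matrices $G_1$ and $G_2$. Hence $(b_1,\dots,b_m)$ converges in law to $G_1G_2^+$.

Integrating out the Wishart matrix $G_2G_2^T$ shows that this limit has density proportional to $\det(\mathrm{Id}+B^TB)^{-(m+k+1)/2}$. The same density results for $m$ columns which, given $W$, are independent centered Gaussians with covariance $W^{-1}$. By exchangeability, the empirical distribution of all the $b_i$ converges in law to this random Gaussian measure.

To pass to second moments, fix $\theta\ne0$ and put $a=(\theta^Tb_i)_i$. Then $\|a\|\to\infty$ in probability, while $\|S^Ta\|\le\|X^T\theta\|=O(\sqrt n)$. Lemma 5, applied to $S^T$ without one row, gives $D(a/\|a\|)\to0$. Thus $\|a\|^2/n$ is asymptotically the variance of the limiting law of the $a_i$. Polarization finishes the proof. ∎

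## APPENDIX II. A LOCAL LIMIT THEOREM

Put $\delta=\exp(-n^{0.9})$. The device of conditioning on a basis of columns, used next, comes from [14] and [6].

*Lemma 7:* [Sign vectors in a span] Let $B$ be a random $d\times n$ sign matrix with $1\le d\le n/200$, and let $\nu$ be the number of sign vectors in its row span. Restrict all events and expectations to $\operatorname{rank}B=d$. For large $n$:

(a) $P(\nu>2d)\le e^{-n/12}$, and $E\nu^{4j}\le2n^{4j}$ for $0\le j\le n/200$.

(b) Let $\mathcal R_s$ be the event that some sign vector in the span has at least $s$ nonzero coefficients, or that $s_{\min}(B)\le\delta$. Then $P(\mathcal R_s)\le4^ns^{-n/3}+n^{-n/3}$.

(c) $E[n^d/\det BB^T]\le5^d+1$.

*Proof:* (a) An *$m$-system* is an $m\times d$ matrix $A$ such that $AB$ is a sign matrix and $A$ has invertible $m\times m$ submatrices on two disjoint column sets $I,J$.

Fix a rational $A$ with two such submatrices, and let $y,\zeta$ be random sign vectors. After clearing denominators, write $P(Ay=\zeta)$ as an integral of a product of cosines over the $m$-torus. Keep only the three groups of factors belonging to $I$, $J$ and $\zeta$. Nonsingular integer matrices preserve Haar measure, so Hölder's inequality gives
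$$P(Ay\in\{-1,1\}^m)=2^mP(Ay=\zeta)\le\Big(2\int_0^1|\cos2\pi\theta|^3d\theta\Big)^m=\Big(\frac8{3\pi}\Big)^m.$$
Given $d$ independent columns of $B$, there are at most $2^{dm}$ candidates for $A$. An $m$-system therefore exists with probability at most
$$\binom nd2^{dm}\Big(\frac8{3\pi}\Big)^{m(n-d)}\le e^{-mn/12}.$$
The case $m=1$ is the first claim.

Take a system with $m\ge0$ maximal, and let $a$ be the coefficient vector of a sign vector in the span. Subtract combinations of the rows of $A$ from $a$ to obtain $a'$ vanishing on $I$ and $a''$ vanishing on $J$. If $a'_ia''_j\ne0$ for distinct $i,j\notin I\cup J$, the system could be extended. Hence one of $a',a''$ has at most one nonzero entry outside $I\cup J$.

All such $a$ thus lie in $d$ subspaces of dimension at most $3m+1$. By (K1), $\nu\le2d\,8^m$. It follows that
$$E\nu^{4j}\le n^{4j}\sum_{m\ge0}(8^{4j}e^{-n/12})^m\le2n^{4j}.$$

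(b) The same conditioning and (K2) bound the probability of the first alternative by
$$\binom nd2^d(2/\sqrt s)^{n-d}\le4^ns^{-n/3}.$$

Suppose that $s_{\min}(B)\le\delta$. Choose a $d\times d$ submatrix of maximal absolute determinant, and let $a$ be a unit left singular vector for its least singular value. By Cramer's rule, every column $y$ of $B$ satisfies $|a^Ty|\le\sqrt d\,\delta$.

Put $J=\{i:|a_i|>\sqrt d\,\delta\}$. The rows in $J$ satisfy $s_{\min}(B_J)\le2n^2\delta$. Since $\det B_JB_J^T\ge1$ and $\|B_J\|\le n$, we also have $s_{\min}(B_J)\ge n^{-|J|}$. Hence $|J|>n^{0.8}$.

The vector $a$ depends only on the chosen columns. By (K2), the probability is at most $\binom ndn^{-0.4(n-d)}\le n^{-n/3}$.

(c) The event $s_{\min}(B)\le\delta$ contributes at most $n^{d-n/3}\le1$. Otherwise $\det BB^T=\prod\max(d_i,\delta)^2$, where $d_i$ is the distance of row $i$ from the span of its predecessors. By (K1), the conditional mean of $n/\max(d_i,\delta)^2$ is at most 5. ∎

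*Lemma 8:* [High frequencies] For all $\varepsilon,A>0$ there is $L$ such that the following holds for large $n$. Let $Ln2^{-n}\le\eta\le1$ and $|\psi(x)|\le1$. Let $F$ be a Schwartz function with $\|F\|_\infty\le1$ and $\|F\|_1\le\eta$, whose Fourier transform vanishes on $[-\delta^{-2},\delta^{-2}]$. If $v$ is centered Gaussian with covariance $\mathrm{Id}/n$, then
$$P_v\big(|E_x\psi(x)F(v^Tx)|>\varepsilon\eta\big)\le e^{-An}.$$

*Proof:* Let $q=2\lfloor n/400\rfloor$. Expand $E_v|\eta^{-1}E_x\psi(x)F(v^Tx)|^q$ as a sum over $q$-tuples of sign vectors.

For a tuple of rank $d$, select a basis $B$ among its members. Bounding the density of $Bv$ shows that the expected product has modulus at most $\eta^d(n^d/\det BB^T)^{1/2}$. There are at most $2^q$ positions for the basis, and at most $\nu^{q-d}$ choices of the other members.

By Hölder's inequality and Lemma 7, the tuples of rank $d$ with basis in an event $\mathcal R$ contribute at most
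$$C^q\Big(\frac n{\eta2^n}\Big)^{q-d}P(\mathcal R)^{1/4}\le C^qL^{d-q}P(\mathcal R)^{1/4}.$$
Fix $s\ge2$. The ranks with $q-d\ge q/(2s)$ contribute at most $qC^qL^{-q/(2s)}$. The bases in $\mathcal R_s$ contribute at most $qC^q(4^ns^{-n/3}+n^{-n/3})^{1/4}$.

In every remaining tuple, the members outside the basis involve fewer than $q/2<d$ basis vectors. Some basis vector $x$ is therefore not involved, and it has distance at least $\delta$ from the span of all other members. Given their scalar products with $v$, the variable $v^Tx$ is Gaussian with variance at least $\delta^2/n$. The conditional mean of its factor has modulus at most
$$\int_{|\tau|\ge\delta^{-2}}e^{-\tau^2\delta^2/2n}d\tau\le e^{-1/\delta}.$$
These tuples contribute at most $2^{nq}e^{-1/\delta}$.

Choosing first $s$ and then $L$ large makes the whole moment at most $\varepsilon^qe^{-An}$. Markov's inequality gives the claim. ∎

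For $s\in\mathbb R$ and $v,w\in\mathbb R^n$, define
$$\Phi_\eta(v;s,w)=\eta^{-1}E_x\exp(-z^2/2+isz+iw^Tx),\qquad z=v^Tx/\eta.$$

*Lemma 9:* [Local limit] For all $\varepsilon,R>0$ there is $L$ with the following property. For each $\eta\in[Ln2^{-n},\delta^5]$, outside a negligible event,
$$|\Phi_\eta(v_S;s,w)-e^{-s^2/2}E_xe^{iw^Tx}|\le2\varepsilon$$
for all $(s,w)$ with $w\perp v_S$ and $\|(s,w)\|\le R$.

*Proof:* We may assume $\varepsilon\le1/2$. By Lemma 5, we may restrict all events to the case that $v=v_S$ satisfies (K4) and $\|v\|_\infty=o(1)$. Fourier inversion gives
$$\Phi_\eta(v;s,w)=\frac1{\sqrt{2\pi}}\int e^{-(\eta\tau-s)^2/2}\prod_i\cos(\tau v_i+w_i)\,d\tau.\tag{9}$$
Fix a smooth cutoff $0\le\varphi\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Inserting $\varphi(\delta^2\tau)$ and $1-\varphi(\delta^2\tau)$ splits (9) into $\Phi^{\rm lo}+\Phi^{\rm hi}$.

*Low frequencies.* Let $\|(s,w)\|\le R+1$. Since $|\cos y|\le\exp(-\frac12\operatorname{dist}(y,\pi\mathbb Z)^2)$, (K4) implies
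$$\prod_i|\cos(\tau v_i+w_i)|\le C_Re^{-c\min(\tau^2,n)}\qquad(|\tau|\le e^{cn}).\tag{10}$$

For bounded $\tau$ and $w\perp v$, the product in (9) equals $e^{-\tau^2/2}\prod\cos w_i+o(1)$. To see this, let $J=\{i:|w_i|>\|v\|_\infty^{1/4}\}$. Then $\|v_J\|_1=o(1)$, so $\tau v_i$ can be dropped on $J$. Outside $J$, expand $\ln\cos$ to second order.

For general $w$, shift $\tau$ by $v^Tw$. With $\bar w$ the projection of $w$ onto $v^\perp$, we obtain uniformly
$$\Phi^{\rm lo}_\eta(v;s,w)=e^{-s^2/2}E_xe^{i\bar w^Tx}+o(1).\tag{11}$$
For $\delta^5\le\eta_0\le2\delta^5$, the same estimates apply to all of (9), since the Gaussian factor removes $|\tau|>e^{cn}$. They give $\Phi_{\eta_0}(v;0,0)=1+o(1)$.

*High frequencies.* We claim that, for large $L$ and each $\eta$ in the stated range, the event
$$\Phi_{2\eta}(v;0,0)\le2,\qquad|\Phi^{\rm hi}_\eta(v;s,w)|>\varepsilon\ \text{ for some }\|(s,w)\|\le R\tag{12}$$
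has probability at most $e^{-n}$.

Suppose that (12) holds. Put $v'=v+\theta\eta y$ and $(s',w')=(s,w)+\theta y'$, where $y,y'$ are independent and uniform in the unit balls of $\mathbb R^n$ and $\mathbb R^{n+1}$.

For fixed $x$, the variable $\zeta=y^Tx$ is uniformly subgaussian, and $z$ changes by $\theta\zeta$. By the mean value theorem, this changes the exponential in the definition of $\Phi$ by at most $C_R\theta|\zeta|e^{\theta^2\zeta^2/4}e^{-z^2/8}$. The change of $(s,w)$ contributes at most $e^{-z^2/2}(\theta|z|+|(w'-w)^Tx|)$. Therefore
$$E|\Phi_\eta(v';s',w')-\Phi_\eta(v;s,w)|\le C_R\theta\,\Phi_{2\eta}(v;0,0).$$
The same bound holds with both parameter pairs set to zero, and $\Phi_\eta(v;0,0)\le4$.

Replacing $v$ by $v'$ changes $\Phi^{\rm lo}$ by $O(\sqrt n\,\eta\delta^{-4})=o(1)$. By (11), changing $(s,w)$ alters it by at most $2\theta+o(1)$. Finally, $E\|Sv'\|^2\le\theta^2\eta^2n$.

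For small $\theta=\theta(\varepsilon,R)$, the perturbed triple thus satisfies, with probability at least $1/2$,
$$|\Phi^{\rm hi}_\eta(v';s',w')|>\varepsilon/2,\qquad\Phi_\eta(v';0,0)\le5,\qquad\|Sv'\|^2\le\eta^2n.$$

Let $\mathcal W$ be the set of all triples with the first two properties, $\|v'\|\le2$ and $\|(s',w')\|\le R+1$. It does not depend on $S$.

For fixed $(s',w')$, the function $\Phi^{\rm hi}$ has the form treated in Lemma 8, up to a constant factor, because the cutoff acts by convolution with a kernel of bounded $L^1$-norm. Let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. The Gaussian density of Lemma 8 is at least $C^{-n}/\omega_n$ on $\|v'\|\le2$. Hence
$$\operatorname{vol}\mathcal W\le C_R^n\,\omega_n\omega_{n+1}e^{-An}.$$

For a fixed triple in $\mathcal W$, independence of the rows gives
$$P_S(\|Sv'\|^2\le\eta^2n)\le e^{n/2}(5\eta)^{n-1}.$$
Let $P_0$ be the probability of (12). Fubini's theorem yields
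$$\tfrac12P_0(\theta\eta)^n\theta^{n+1}\le C_R^ne^{-An}e^{n/2}(5\eta)^{n-1}.$$
As $1/\eta\le2^n$, a large $A$ proves the claim.

Apply the claim at all scales $2^j\eta\le\delta^5$ with $j\ge0$, starting with the largest. There are at most $n$ of them. The first condition of (12) holds at the start. At each scale, (11) and $|\Phi^{\rm hi}|\le\varepsilon$ give the asserted estimate. This in turn supplies the first condition for the next scale. ∎

## APPENDIX III. PROOF OF THEOREM 1

Lemma 9 needs a window of width at least $Ln2^{-n}$, whereas $t$ may be small. We enlarge the window by a factor $1/\kappa$ by favoring those $k$ rows whose removal leaves an ill-conditioned matrix.

Write $\mathcal N=\mathcal N_k(K,t)$. For an ordered $k$-tuple $I$ of distinct row indices, let $X=U_I$, and let $S$ consist of the other rows. Call $I$ *admissible* if $\sigma_1(S)\ge n^{-3}$. Put
$$\Sigma=(S^TS)^+/n,\qquad\Gamma=X\Sigma X^T+\mathrm{Id}/n.$$

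### Step 1: Linear Algebra

Let $U\in\mathcal N$. Let the columns of $u$ be an orthonormal basis of $\mathcal L_U$, and let those of $O$ be left singular vectors for $\sigma_1,\dots,\sigma_N$. Put $G=\sqrt n\,u_I$ and $d_j=\sqrt n\,\sigma_j(U)$, and let $o_j$ be column $j$ of $\sqrt n\,O_I$.

Since $O_IO_I^T+u_Iu_I^T=\mathrm{Id}$, for invertible $u_I$ we have
$$(\mathrm{Id}-O_I^TO_I)^{-1}=\mathrm{Id}+O_I^T(u_Iu_I^T)^{-1}O_I.$$
Apply this to $U(\mathrm{Id}-v_Uv_U^T)$, which has rank $N$ and distance $\sigma_0(U)$ from $U$. We obtain
$$\sigma_1(S)\ge\sigma_1(U)s_{\min}(u_I)-\sigma_0(U).\tag{13}$$
For admissible $I$ we also obtain, up to tiny errors,
$$\Gamma=(GG^T)^{-1},\qquad\Sigma\simeq\Big(\frac{1_{j=l}+o_j^T\Gamma o_l}{d_jd_l}\Big)_{1\le j,l\le N},\tag{14}$$
where $\simeq$ denotes equality of the nonzero eigenvalues.

Finally, for any sign matrix $U$ and admissible $I$, least squares gives
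$$\min_{h\perp v_S}\|U(v_S+h)\|^2=(Xv_S)^T(n\Gamma)^{-1}Xv_S.\tag{15}$$
This is at least $\sigma_0(U)^2$. By (5), it equals $(1+o(1))\sigma_0(U)^2$ whenever $\sigma_0(U)$ is tiny.

### Step 2: Discarding Negligible Events

Consider a negligible family of matrices $S$. We claim that the $U\in\mathcal N$ having an admissible $I$ with $S$ in this family have $\mu_k$-measure $o(1)$.

If $U,U'\in\mathcal N$ extend the same admissible $S$, then (5) shows that each row $x$ of $U'$ satisfies $|v_U^Tx|=O(n^4/H)$. By (R3), there are at most $n^{6k}$ extensions for each $I$. The measure in question is therefore at most $n^{O(1)}$ times the probability of the family.

### Step 3: Proof of Part (b)

First, any bounded set $J$ of linearly independent rows of $U\in\mathcal N$ is avoided by an admissible $I$.

Indeed, $s_{\min}(U_J)\ge c$, because $U_J$ has an invertible sign submatrix of bounded size. A unit vector $a\in\mathcal L_U$ satisfies $\|U^Ta\|\le\sigma_0(U)$, and $\|U\|\le2n$. Hence $\|a_{J^c}\|\ge c'/n$. Choose $I\subset J^c$ maximizing $|\det u_I|$. Every row of $u_{J^c}$ is then a combination of the rows of $u_I$ with coefficients in $[-1,1]$. Thus $s_{\min}(u_I)\ge c''n^{-3/2}$, and (13) applies.

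Now fix $m$ and $\varepsilon$, and let $\theta$ be small. Let $V$ be spanned by $\mathcal L_U$ and the first $m$ columns of $O$. Let $J$ be the set of coordinates on which some unit vector of $V$ exceeds $\theta$ in modulus. Then $|J|\le(k+m)/\theta^2$.

If the rows in $J$ are dependent, take a minimal dependent subset. It has at least three members by (R1). Choose an admissible $I$ avoiding all but one of them. A bounded number of independent rows of $S$ then span a sign vector other than these rows and their negatives. This is negligible by Lemma 7(a), and Step 2 applies.

If the rows in $J$ are independent, choose an admissible $I$ avoiding $J$. By (K6) and Step 2, we may assume that $\sigma_m(U)\le\sigma_{m+k}(S)\le\theta\sqrt n$. Every unit $a\in V$ then satisfies
$$\|a_I\|\le\sqrt k\,\theta,\qquad\|S^Ta_{I^c}\|\le(k+1)\theta\sqrt n.$$
For small $\theta$, Lemma 5 and Step 2 give $D(a)\le\varepsilon$ for all these $a$, outside a set of measure $o(1)$.

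Letting $m\to\infty$ and $\varepsilon\to0$ slowly proves (b). The exceptional set can be taken invariant under row permutations.

The Cramér–Wold theorem gives more. For nonexceptional $U$, uniformly random $I$ and fixed $m$, the entries of $(G,o_1,\dots,o_m)$ converge to independent standard normal variables, in law and in second moments, uniformly in $U$.

### Step 4: Weighting the Rows

Fix $0<\kappa\le1$. Put
$$\Delta=\kappa^2\Gamma,\qquad\chi(\Delta)=\exp(-\operatorname{tr}\Delta-\operatorname{tr}\Delta^{-1}).$$
Give an admissible $I$ the weight $\chi(\Delta)$, and any other $I$ the weight zero. By (13), (14) and Step 3, the mean weight for nonexceptional $U$ tends to
$$Z_\kappa=E\chi\big(\kappa^2(G_0G_0^T)^{-1}\big)>0,$$
where $G_0$ is a standard Gaussian $k\times k$ matrix.

Choose $I$ with probability proportional to its weight. In the limit, the $o_j$ remain independent standard Gaussian vectors. The matrix $B=G/\kappa$ has limiting density proportional to
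$$\exp\big(-\operatorname{tr}(BB^T)^{-1}-(1+\kappa^2/2)\operatorname{tr}BB^T\big).$$
The limit laws of $\Delta$ and $\Delta^{-1}$ are therefore tight, uniformly in $\kappa$.

Each $\|o_j\|^2$ has unweighted mean at most $k$. By dominated convergence, the weighted mean of $\sum j^{-2}\|o_j\|^2$ tends to $k\pi^2/6$.

Let $\lambda_k$ denote the $k$th largest eigenvalue. Up to tiny errors, (14) and (R2) give
$$\operatorname{tr}(\kappa^2\Sigma)\le K^2\sum_j\frac{1+\|\Delta\|\|o_j\|^2}{j^2},\qquad\lambda_k(\kappa^2\Sigma)\ge\frac{s_{\min}(o_1,\dots,o_k)^2}{K^2\|\Delta^{-1}\|}.$$

Let $\mathcal S(\kappa,K_1)$ be the set of $S$ of rank $N$ with $\operatorname{tr}(\kappa^2\Sigma)\le K_1$ and $\lambda_k(\kappa^2\Sigma)\ge1/K_1$. For large $N$, membership implies admissibility. We have shown that there is $K_1=K_1(K,\varepsilon)$, *independent of $\kappa$ and $t$*, such that for large $N$ the tuples with $S\in\mathcal S(\kappa,K_1)$ carry at least a fraction $1-\varepsilon/2$ of the weight.

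From now on let $I$ be the last $k$ rows, and put
$$\Psi=\int_{\mathcal N}\chi(\Delta)\,1[S\in\mathcal S(\kappa,K_1)]\,d\mu_k.$$
Symmetry under row permutations gives
$$(1-\varepsilon)Z_\kappa\mu_k(\mathcal N)-o(1)\le\Psi\le(Z_\kappa+o(1))\mu_k(\mathcal N)+o(1).\tag{16}$$
The left inequality requires $K_1\ge K_1(K,\varepsilon)$. The right one holds for all $K$ and $K_1$.

### Step 5: Counting the Last Rows

Put $\eta=tn/(\kappa H)$ and $z=Xv_S/\eta$. By (15), the condition $\sigma_0(U)\le t\sqrt n/H$ becomes $z^T\Delta^{-1}z\le1+o(1)$.

Given $K_1$ and $\varepsilon$, there are $\varepsilon'$ and $R$, independent of $\kappa$ and $t$, with the following property. Suppose that $S\in\mathcal S(\kappa,K_1)$ satisfies the conclusion of Lemma 9 for $\varepsilon',R,\eta$, and that $|b-1|\le\varepsilon'$. Then, for large $N$,
$$\eta^{-k}E_X[\chi(\Delta);\,z^T\Delta^{-1}z\le b]=(1\pm\varepsilon)\frac{\omega_k}{(2\pi)^{k/2}}E_X\big[\chi(\Delta)\sqrt{\det\Delta}\big].\tag{17}$$

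To prove this, take a sequence of counterexamples with $N,R\to\infty$ and $\varepsilon'\to0$. By Khintchine's inequality, each moment of $\operatorname{tr}\Delta$ is bounded. We may thus assume that $\Delta$ converges in law. The Cauchy–Binet formula gives $E_X\det\Delta\ge k!K_1^{-k}$, so the limit is nonsingular with positive probability.

For a positive semidefinite $k\times k$ matrix $\Theta$, let $w_1,\dots,w_k$ be centered jointly Gaussian vectors with $Ew_jw_l^T=\Theta_{jl}\kappa^2\Sigma$. They are orthogonal to $v_S$, and $E\|w_j\|^2\le\Theta_{jj}K_1$. Since $|\Phi_\eta(v_S;s,w)|\le\Phi_\eta(v_S;0,0)\le2$, we get
$$\begin{aligned}\eta^{-k}E_Xe^{-\|z\|^2/2+is^Tz-\operatorname{tr}(\Theta\Delta)/2}&=E_w\prod_j\Phi_\eta(v_S;s_j,w_j)+o(1)\\&=e^{-\|s\|^2/2}E_Xe^{-\operatorname{tr}(\Theta\Delta)/2}+o(1).\end{aligned}$$

By the continuity theorem, the law of $(z,\Delta)$, weighted by $\eta^{-k}e^{-\|z\|^2/2}$, converges to the product of the standard Gaussian law and the limit law of $\Delta$.

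The function $e^{\|z\|^2/2}\chi(\Delta)1[z^T\Delta^{-1}z\le b]$, set to zero for singular $\Delta$, is at most 1 for $b\le2$. It is continuous almost everywhere for the limit measure. Integrating it and letting $b\to1$ shows that the two expressions compared in (17) have the same positive limit. This contradiction proves (17).

### Step 6: Proof of Part (a)

Define
$$Q(\kappa,K_1)=\frac{\omega_k}{(2\pi)^{k/2}\kappa^kZ_\kappa}E\big[\chi(\Delta)\sqrt{\det\Delta};\ S\in\mathcal S(\kappa,K_1)\big].$$
This does not depend on $t$.

The law of $W$ in Lemma 6 is that of $G_0G_0^T$, weighted by $|\det G_0|/E|\det G_0|$. Moreover, $E|\det G_0|=k!\,\omega_k(2\pi)^{-k/2}$. Without the restriction on $S$, the quantity $Q$ would therefore tend to $1/k!$. In particular, $Q\le1/k!+o(1)$. We now derive two bounds, renaming $\varepsilon$ where necessary.

**(U)** Given $K,\varepsilon$, there are $K_1,L$ such that, whenever $t\ge L\kappa$,
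$$\mu_k(\mathcal N_k(K,t))\le(1+\varepsilon)t^kQ(\kappa,K_1)+o(1).$$

This follows from the left half of (16), from (17), and from $(H/n)^k=(t/\kappa)^k\eta^{-k}$. Matrices $S$ that violate Lemma 9 are removed by Step 2.

**(L)** Given $K_1,\varepsilon$, there is $L$ such that, whenever $t\ge L\kappa$, some $K$ satisfies
$$\mu_k(\mathcal N_k(K,t))\ge t^k\big(Q(\kappa,K_1)-\varepsilon\big)-o(1).$$

To see this, average (17) over the $K/2$-regular $S\in\mathcal S(\kappa,K_1)$ that satisfy Lemma 9. The function $\chi(\Delta)\sqrt{\det\Delta}$ is bounded. By Lemma 3(a), the omitted $S$ change $Q$ arbitrarily little if $K$ is large in terms of $\kappa$.

By Lemma 3(b), the matrices $U$ being counted lie in $\mathcal N_k(K,t)$ unless they violate (R1). In that case $\Gamma$ has an eigenvalue at most $2/n$, so $\chi(\Delta)\le e^{-n/2}$. These matrices have total measure $n^{O(1)}$, by (5) and (R3) for $S$, and so they contribute $o(1)$. The right half of (16) gives (L).

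Taking $\kappa$ small in (U) proves the upper bound in Theorem 1(a).

For the lower bound, note that a $K$-regular $S$ belongs to $\mathcal S(1,2K^2)$. Hence some $K_1$ satisfies $Q(1,K_1)\ge1/k!-\varepsilon$ for large $N$. By (L) with $\kappa=1$, there are $t_0$ and $K_0$ with
$$\mu_k(\mathcal N_k(K_0,t_0))\ge t_0^k(1/k!-2\varepsilon)-o(1).$$
Applying (U) to $K_0$ and $t_0$ gives a single $K_2$ such that
$$Q(\kappa,K_2)\ge1/k!-3\varepsilon-o(1)$$
for every sufficiently small fixed $\kappa$. Finally, apply (L) to $K_2$, the given $t$ and a small $\kappa$. For some $K$ we obtain
$$\mu_k(\mathcal N_k(K,t))\ge t^k(1/k!-4\varepsilon)-o(1).$$
The sets $\mathcal N_k(K,t)$ increase with $K$, and $\varepsilon$ is arbitrary. This proves Theorem 1. ∎
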